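# Minimax Distribution-Free Error Bounds for Binary Regression from Few Labels and Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tightly the $L_2$ error of a regression estimate can be certified from $N$ inputs, only $n$ of which are labeled, when the input distribution is arbitrary and unknown. The certificate must be valid for every $\beta$-Hölder regression function and should be small for smoother ones. We find its minimax size for randomly placed labels at all smoothness levels, and for actively chosen labels up to smoothness $d/2$ in dimension $d$. The upper and lower bounds match up to replacing $N$ by $N^{1+\delta}$, for any $\delta>0$. Unlabeled inputs, which do not improve the minimax estimation rate, can improve the certificate polynomially. We also find, up to logarithms, the minimax diameter of explicit confidence regions, which can be polynomially larger. These results quantify the cost of an unknown design, a question raised by Robins and van der Vaart.

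## I. Introduction

A fitted model of class probabilities is most useful when we know how far it is from the truth. A test set does not reveal this distance, because the observed loss also contains the unknown label noise. Labels are often expensive while inputs are plentiful, so it is natural to ask whether unlabeled inputs help.

Let $X$ have distribution $P$ on $[0,1]^d$, let $Y\in\{-1,1\}$, and let $f_*(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|$ for the norm of $L_2(P)$. For a predictor $\hat f$, the excess squared risk is $\|\hat f-f_*\|^2$, and $\|\hat f-f_*\|$ bounds the excess misclassification probability of its sign. If $f_*$ is $s$-Hölder, the minimax estimation rate is $n^{-s/(2s+d)}$. It is attainable for every $P$ [1], and it is not improved by knowing $P$ or by choosing the labeled points [2].

Certifying the error is harder [3]–[7]. Suppose that coverage is required for all $\beta$-Hölder functions. For known $P$, Robins and van der Vaart [6] obtained the radius $n^{-s/(2s+d)}+n^{-2\beta/(4\beta+d)}$, which equals the estimation rate for $s\le2\beta$. In [6, Example 1.5] they predicted that the radius grows when $P$ is unknown, by an amount depending on what is known about $P$. Mukherjee and Sen [8] recovered the known-design rate for unknown smooth densities. Aronow and Lopatto [9] recently did so for all densities between known positive constants. These two papers cover Besov balls, but they do not treat arbitrary distributions or additional unlabeled inputs. Unlabeled pools have been studied in property testing [10], and repeated inputs have been used for distribution-free inference on discrete domains [11].

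Our main contribution is the minimax size of an error bound over all $P$, as a function of both sample sizes. With randomly placed labels it is
$$\rho_{\rm pas}(s;n,N)=n^{-\frac{s}{2s+d}}+n^{-\frac{2\beta}{4\beta+d}}+(n\sqrt N)^{-\frac{\beta}{2\beta+d}}+N^{-\frac{\beta(2s+d)}{d(2\beta+d)}}.\tag{1}$$
With actively chosen labels and $s\le d/2$ it is
$$\rho_{\rm act}(s;n,N)=n^{-\frac{s}{2s+d}}+(N\sqrt n)^{-\frac{\beta}{2\beta+d}}+N^{-\frac{\beta(2s+d)}{d(2\beta+d)}}.\tag{2}$$
Formula (1) covers the whole range from an unknown design, $N=n$, to a known one, $N\to\infty$. Formula (2) shows how large a pool allows active labeling to pass the barrier $s=2\beta$.

The construction builds on quadratic residual statistics [6], local contrasts [12] and maximal-volume subsets [13]. The lower bounds use random-sign alternatives [14], the heavy and light atoms of closeness testing [15], [16], and moment matching by duality [17], [18]. Joint moment matching of design and regression function also appears in variance estimation [19].

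## II. Honest Inference with Unlabeled Inputs

### A. Smoothness Classes and Protocols

Fix $0<\beta\le\gamma$ and $L>0$. Let $\Sigma(s)$ consist of the functions $[0,1]^d\to[-1,1]$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. We assume the following.

- **A0** The pairs $(X_i,Y_i)$, $i\le N$, are i.i.d. All inputs and at most $n\le N$ labels are observed.
- **A1** $f_*\in\mathcal F:=\bigcup_{s\in[\beta,\gamma]}\Sigma(s)$.

In the *passive* protocol the first $n$ labels are observed. In the *active* protocol the learner chooses the labels sequentially after seeing all inputs. Procedures may be randomized.

We use the standard dyadic partitions of $[0,1]^d$ and put $\ell=\lceil\gamma\rceil-1$. By Taylor's theorem, if $f\in\Sigma(s)$, then each dyadic cube $R$ of side $u$ carries a polynomial $p_R$ of degree at most $\ell$ with
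$$\sup_R|f-p_R|\le Cu^s\le Cu^\beta.\tag{3}$$
Constants, including those in $\lesssim$, depend only on $d,\beta,\gamma,L$ and the level $\alpha$, unless stated otherwise.

### B. Error Bounds and Confidence Regions

**Definition 1.** An *error bound* is a data-dependent pair $(\hat f,\hat R)$. It is *honest* if $\mathbb P(\|\hat f-f_*\|\le\hat R)\ge1-\alpha$ for all $f_*\in\mathcal F$ and all $P$. It has *size at most $r$ on $\Sigma(s)$* if $\mathbb P(\hat R\le r)\ge1-\alpha$ for all $f_*\in\Sigma(s)$ and all $P$.

An error bound describes a ball in an unknown metric, so it does not tell us which functions belong to the ball. We therefore also consider *confidence regions*, that is, data-dependent sets $\hat{\mathcal C}$ of functions. Their honesty and size are defined in the same way, through the event $f_*\in\hat{\mathcal C}$ and the $L_2(P)$-diameter. The relevant events are assumed measurable.

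## III. Local Contrasts

Fix a measurable predictor $\hat f$ with values in $[-1,1]$. Put $\Delta=f_*-\hat f$ and $\xi=Y-\hat f(X)$.

### A. Contrasts of Exchangeable Inputs

Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $\ell$, together with $\hat f(x)$. Put $g=4D$.

Given $z=(z_0,\dots,z_g)$, we say that $z_0$ is *covered* by $z_1,\dots,z_g$ if $\phi(z_0)=\sum_{i\ge1}o_i\phi(z_i)$ for some $o\in\mathbb R^g$ with $|o|^2\le D$. In that case take the solution of least Euclidean norm and set $c(z)=(1,-o_1,\dots,-o_g)$. Otherwise set $c(z)=0$. The *contrast* of $z$ is
$$\Lambda_zf=\sum_{i=0}^gc_i(z)f(z_i).$$
It satisfies $\sum_i|c_i|\le1+2D$. It annihilates $\hat f$ and all polynomials of degree at most $\ell$. In particular $\Lambda_z\Delta=\Lambda_zf_*$, however irregular $\hat f$ is.

**Lemma 1.** *If $z_0,\dots,z_g$ are i.i.d., then $z_0$ is covered with probability at least $3/4$.*

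### B. Mean Embeddings of Contrasts

For a dyadic length $h$, let $\Phi_h(x)$ be the vector with coordinates
$$(h/u)^{d/4}\,\mathbb I(x\in R)\,\big((x-x_R)/u\big)^\nu .$$
Here $R$ runs over the dyadic cubes of side $u\ge h$, $x_R$ is the lower corner of $R$, and $|\nu|\le\ell$. Summing a geometric series gives $|\Phi_h(x)|\le C$.

**Lemma 2.** *Assume A1. Let $z_0,\dots,z_g$ be i.i.d. from any distribution on a dyadic cube of side $H$. Then $\mathbb E(\Lambda_z\Delta)^2\le C_1H^{2\beta}$. If $\beta<d/4$ and $h<H$, then also*
$$\mathbb E(\Lambda_z\Delta)^2\le C_1\Big(h^{2\beta}+(H/h)^d\,\big|\mathbb E[\Lambda_z\Delta\cdot\Lambda_z\Phi_h]\big|^2\Big).$$

### C. Estimates from Two Labels

Evaluating a contrast directly would take $g+1$ labels in one small cube. However, a single labeled input can occupy each position of an i.i.d. tuple in turn. Write $z^{i\leftarrow x}$ for $z$ with entry $i$ replaced by $x$. A *batch* $\zeta=(z,z')$ consists of $t=2g+2$ inputs. Define
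$$\Omega_h(x,z)=\sum_{i=0}^gc_i(z^{i\leftarrow x})\,\Lambda_{z^{i\leftarrow x}}\Phi_h,$$
$$\kappa_h(x,x';\zeta)=\langle\Omega_h(x,z),\Omega_h(x',z')\rangle,\qquad \kappa_0(x,x';\zeta)=-\sum_{i=1}^gc_i(z^{0\leftarrow x,\;i\leftarrow x'}).$$
These kernels are bounded by a constant. If $X,X'$ and the entries of $\zeta$ are i.i.d., each modified tuple has the law of $z$. Hence
$$\mathbb E[\xi\xi'\kappa_0]=\mathbb E[c_0(z)\Delta(z_0)^2]-\mathbb E[c_0(z)\Delta(z_0)\Lambda_z\Delta],\tag{4}$$
$$\mathbb E[\xi\xi'\kappa_h]=\big|\mathbb E[\Lambda_z\Delta\cdot\Lambda_z\Phi_h]\big|^2.\tag{5}$$
Only the labels of $X$ and $X'$ are used.

## IV. Distribution-Free Error Bounds

### A. The Construction

Identities (4) and (5) control the error on covered points, but all of the error may lie elsewhere. We therefore work in rounds. Each round removes the covered region and passes the rest on.

The two protocols use the following quantities.

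| Protocol | $\varepsilon(n,N)$ | $v(n,N)$ |
|---|---|---|
| passive | $n^{-2\beta/(4\beta+d)}+(n\sqrt N)^{-\beta/(2\beta+d)}$ | $\sqrt N/n$ |
| active | $n^{-1/4}+(N\sqrt n)^{-\beta/(2\beta+d)}$ | $1/\sqrt n$ |

For $j\ge0$ put $\tau_j=2^{-j}/(8(j+1)^2)$ and
$$n_j=\tau_jn,\quad N_j=\tau_jN,\quad a_j=\lfloor2^jn_j\rfloor,\quad b_j=2^jN_j,\quad w_j=(j+1)^22^{-j}.$$
Let $\varepsilon_j=\varepsilon(n_j,N_j)$ and $v_j=v(n_j,N_j)$. Let $J$ be the first index with $n_J<2$.

Call round $j<J$ *sparse* if $N_j^{-2\beta/d}>v_j$. Since $v_j\ge n_j^{-1/2}\ge N_j^{-1/2}$, this can happen only when $\beta<d/4$. Let $[x]$ denote $x$ rounded up to a dyadic length.

- In a sparse round, put $H_j=[N_j^{-1/d}]$ and $h_j=[(v_j/N_j)^{1/(2\beta+d)}]\le H_j$.
- In any other round, put $h_j=H_j=[n_j^{-2/(4\beta+d)}]$ in the passive protocol, and $h_j=H_j=[N_j^{-1/d}]$ in the active one.

Start with $A_0=[0,1]^d$. Round $j$ takes a Poisson$(b_j)$ number of fresh inputs from the last half of the pool. Its *cells* $Q$ are the intersections of $A_j$ with the dyadic cubes of side $H_j$. Let $B_Q$ count the fresh inputs in $Q$. For a kernel $\kappa$ we form a statistic $S_j(\kappa)$ as follows.

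*Passive protocol.* If $B_Q\ge t$, let $\bar\kappa_Q(x,x')$ be the average of $\kappa(x,x';\zeta)$ over $\lfloor B_Q/t\rfloor$ consecutive disjoint batches in $Q$. Using $a_j$ fresh labeled pairs from the first half of the labeled sample, put
$$S_j(\kappa)=\frac1{a_j(a_j-1)}\sum_{i\ne i'}\xi_i\xi_{i'}\sum_{Q:B_Q\ge t}\frac{b_j\,\mathbb I(X_i,X_{i'}\in Q)}{B_Q+1}\,\bar\kappa_Q(X_i,X_{i'}).$$

*Active protocol.* Form $M_Q=\lfloor B_Q/(t+2)\rfloor$ consecutive disjoint groups $(X,X',\zeta)$ in each cell. Select each group independently with probability $n/N$, query the labels of its first two inputs, and put
$$S_j(\kappa)=\frac Nn\sum_{Q:M_Q\ge1}\frac{B_Q}{b_jM_Q}\sum_{\text{selected groups in }Q}\xi\xi'\kappa(X,X';\zeta).$$

To obtain $A_{j+1}$, remove from each cell with $B_Q>t$ all points covered by its first $g$ fresh inputs.

Let $T_j=S_j(\kappa_0)$. Let $U_{j,h}=S_j(\kappa_h)$ for $h<H_j$, and $U_{j,H_j}=0$. With $h$ ranging over dyadic lengths, define
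$$G_j=\min_{h_j\le h\le H_j}\Big\{(H_j/h)^dU_{j,h}+C_2w_jh^{2\beta}\Big\},$$
$$\hat R^2=C_3\Big(\Big(\sum_{j<J}(2T_j+C_1G_j)\Big)_++\varepsilon(n,N)^2\Big).\tag{6}$$
If the inputs or the label budget run out, return the always valid value $\hat R=2$.

**Theorem 1.** *Assume A0 and A1. There are constants $C_2,C_3,C$ such that, in either protocol and for every $P$, $\hat f$ and $n\le N$,*
$$\mathbb P\big(\|\hat f-f_*\|\le\hat R\big)\ge1-\alpha.$$
*If $f_*\in\Sigma(s)$ with $s\in[\beta,\gamma]$, then with probability at least $1-\alpha$,*
$$\hat R\le C\Big(\|\hat f-f_*\|+\varepsilon(n,N)+N^{-\frac{\beta(2s+d)}{d(2\beta+d)}}\Big).$$

The guarantee is non-asymptotic and applies to any independently trained predictor. The procedure does not use $s$.

### B. Minimax Sizes

From now on, statements about the active protocol assume $s\le d/2$. We write $\rho$ for (1) or (2), according to the protocol.

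**Theorem 2.** *There is an honest error bound with size at most $C\rho(s;n,N)$ on $\Sigma(s)$, simultaneously for all $s\in[\beta,\gamma]$.*

**Theorem 3.** *Let $\alpha\le1/10$, $s\in[\beta,\gamma]$ and $\delta>0$. If an honest error bound has size at most $r$ on $\Sigma(s)$, then*
$$r\ge c\,\rho(s;n,N^{1+\delta}),$$
*where $c>0$ may also depend on $s$ and $\delta$. For the first three terms of (1), the bound holds with $\delta=0$.*

Thus the minimax exponent is determined along every sequence $N=n^\nu$ with $\nu\ge1$. Explicit regions obey a different law.

**Theorem 4.** *Put $\bar\rho(s)=n^{-s/(2s+d)}+n^{-2\beta/(4\beta+d)}$ in the passive protocol, and $\bar\rho(s)=n^{-s/(2s+d)}$ in the active one. There is an honest confidence region whose size on each $\Sigma(s)$ is at most*
$$C\big(\bar\rho(s)+N^{-\beta/d}\log^{5/2}(eN)\big).$$
*For $\alpha\le1/10$, no honest region has size below $c\,(\bar\rho(s)+N^{-\beta/d})$ on $\Sigma(s)$.*

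The term $N^{-\beta/d}$ is the variation of a $\beta$-Hölder function between neighboring points of an $N$-point grid. A region cannot resolve less than this, while an error bound can. All proofs are given in the appendix.

## V. Numerical Illustration

Let $N=n^\nu$ and $q=s(2\beta+d)/(\beta(2s+d))$. By Theorems 2 and 3, an honest error bound attains the estimation rate on $\Sigma(s)$ if and only if
$$\text{passive:}\quad s\le2\beta\ \text{ and }\ \nu\ge\max\Big\{1,\ 2q-2,\ \frac{qd}{2s+d}\Big\},$$
$$\text{active:}\quad \nu\ge\max\Big\{1,\ q-\frac12,\ \frac{qd}{2s+d}\Big\}.$$
For regions the critical exponent is $\max\{1,qd/(2\beta+d)\}$, and the passive protocol again requires $s\le2\beta$. The table evaluates these formulas for Lipschitz coverage ($\beta=1$) in dimension $d=20$.

| $s$ | passive bound | active bound | active region |
|---|---|---|---|
| 1.5 | 1.25 | 1.25 | 1.30 |
| 2 | 1.67 | 1.53 | 1.67 |
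| 5 | impossible | 3.17 | 3.33 |
| 10 | impossible | 5 | 5 |

## VI. Conclusions

We have characterized the trade-off between labels and inputs in certifying a regression estimate, with no assumption on the input distribution. Three conclusions follow: (1) unlabeled inputs can have polynomial value for inference although they have none for minimax estimation; (2) choosing the labels from a sufficiently large pool extends adaptation beyond $2\beta$; and (3) bounding the error can be polynomially easier than listing the plausible functions.

We have not determined the subpolynomial factors in $N$, or the active rate for $s>d/2$. The constants are not optimized, and $\beta$ and $L$ are assumed known.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Among $\phi(z_0),\dots,\phi(z_g)$, choose a basis of their span with maximal volume. By Cramer's rule, each other vector is a combination of this basis with coefficients in $[-1,1]$. Thus at most $D$ of the $g+1$ points are not covered by the others. Exchangeability bounds the failure probability by $D/(g+1)<1/4$. ∎

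*Lemma 2.* The first claim follows from (3), since contrasts annihilate polynomials.

For the second, call the cube $Q$. Take a dyadic $R\subset Q$ of side $u\in[h,H)$ with parent $R'$. By (3), $p_R-p_{R'}$ is bounded by $Cu^\beta$ on $R$. By equivalence of norms, so are its coefficients in the basis $((x-x_R)/u)^\nu$. Telescoping gives a vector $V$ with $|f_*-p_Q-\langle V,\Phi_h\rangle|\le Ch^\beta$ on $Q$ and
$$|V|^2\lesssim\sum_{u\ge h}(H/u)^du^{2\beta}(u/h)^{d/2}\lesssim(H/h)^dh^{2\beta}.$$
The last step uses $2\beta<d/2$.

Put $r=\mathbb E(\Lambda_z\Delta)^2$ and $M=\mathbb E[\Lambda_z\Delta\cdot\Lambda_z\Phi_h]$. Since $|\Lambda_z\Delta-\langle V,\Lambda_z\Phi_h\rangle|\le Ch^\beta$,
$$r\le|V||M|+Ch^\beta\sqrt r\le C\big(h^{2\beta}+(H/h)^d|M|^2\big)+r/2.\qquad∎$$

### B. Proof of Theorem 1

We have $\sum a_j\le n/4$ and $\sum b_j\le N/4$. By Chebyshev's inequality, the inputs or labels run out with probability at most $C/n$. This cannot harm coverage. It does not affect the size claim either, since for bounded $n$ that claim holds after enlarging $C$. We may therefore assume an unlimited supply. Write $\varepsilon=\varepsilon(n,N)$.

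**Step 1: one round.** Condition on the earlier rounds and drop the index $j$. Ignore cells of zero mass. Let $p_Q=P(Q)$, $\lambda_Q=bp_Q$ and $q_Q=\mathbb P(B_Q>t)$. Let $\mathbb E_Q$ denote expectation under i.i.d. inputs from $P(\cdot\mid Q)$, and put $\theta_Q=\mathbb E_Q[\xi\xi'\kappa]$.

The cells receive independent Poisson samples. We will use
$$\lambda_Q\mathbb P(B_Q\le t)=\sum_{i=1}^{t+1}i\,\mathbb P(B_Q=i)\le t+1.\tag{7}$$
We claim that
$$\mathbb ES(\kappa)=\sum_Qp_Qq_Q\theta_Q,\qquad \operatorname{Var}S(\kappa)\lesssim\begin{cases}H^{-d}/a^2+a^{-1}\int_A\Delta^2dP&\text{(passive)},\\ P(A)/a&\text{(active)}.\end{cases}\tag{8}$$

*Passive case.* Put $\omega_Q=\lambda_Q\mathbb I(B_Q\ge t)/(B_Q+1)$ and $\delta_Q^2=\mathbb E_Q\Delta^2\le4$. A Poisson$(\lambda)$ variable satisfies $\mathbb E[((B+1)\cdots(B+i))^{-1}]\le\lambda^{-i}$. Also,
$$\frac1{(B+1)^2}\le\frac1{(B+1)(B+2)}+\frac3{(B+1)(B+2)(B+3)}.$$
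These facts and a direct computation of the mean give
$$\mathbb E\omega_Q=q_Q,\qquad\mathbb E\omega_Q^2\le\min\{2,\,1+3/\lambda_Q\},\qquad\mathbb E\frac{\omega_Q^2}{B_Q+1}\le\frac6{\lambda_Q}.$$
Together with (7), they imply $\operatorname{Var}\omega_Q\lesssim1/\lambda_Q$.

Given the unlabeled inputs, $S$ is a U-statistic. Its kernel is bounded by $C\omega_Q/p_Q$ on $Q\times Q$ and vanishes across cells. Each first-order projection is bounded by $C\omega_Q\delta_Q$ on $Q$. Hoeffding's variance formula bounds the conditional variance by
$$C\Big(a^{-2}\sum_Q\omega_Q^2+a^{-1}\sum_Qp_Q\omega_Q^2\delta_Q^2\Big),$$
whose expectation has the order stated in (8).

The conditional mean is a sum of independent terms $p_Q\omega_Q\bar\theta_Q$. Given $B_Q\ge t$, the variable $\bar\theta_Q$ averages $\lfloor B_Q/t\rfloor$ independent variables with mean $\theta_Q$ and absolute value at most $C\delta_Q^2$. Hence $\operatorname{Var}(\omega_Q\bar\theta_Q)\lesssim\delta_Q^4/\lambda_Q$. The conditional mean therefore has the expectation in (8) and variance at most $Cb^{-1}\int_A\Delta^2dP$. Since $b\ge a$, (8) follows.

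*Active case.* The mean follows from $\mathbb E[B_Q\mathbb I(B_Q\ge t+2)]=\lambda_Qq_Q$. Given $B_Q$, the contribution of $Q$ has variance at most $CNB_Q/(nb^2)$. Moreover,
$$\operatorname{Var}\big(B_Q\mathbb I(B_Q\ge t+2)\big)\le2\lambda_Q+2(t+2)\lambda_Q.$$
Summing over cells gives the bound $CNP(A)/(nb)\lesssim P(A)/a$. This proves (8).

**Step 2: the means.** Let $\bar T_j$ and $\bar U_{j,h}$ denote the means given the earlier rounds. Put
$$e_j=\sum_Qp_Qq_Q\,\mathbb E_Q[c_0(z)\Delta(z_0)^2],\qquad r_j=\sum_Qp_Qq_Q\,\mathbb E_Q(\Lambda_z\Delta)^2.$$
By the removal rule, $e_j$ is the conditional mean of $Z_j=\int_{A_j\setminus A_{j+1}}\Delta^2dP$. From (4), (5), (8) and Lemma 2, for every dyadic $h\in[h_j,H_j]$,
$$|\bar T_j-e_j|\le\frac{e_j+r_j}2,\qquad r_j\le C_1\big(P(A_j)h^{2\beta}+(H_j/h)^d\bar U_{j,h}\big).\tag{9}$$
If $f_*\in\Sigma(s)$, then (3), (5) and the Cauchy–Schwarz inequality give
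$$0\le\bar U_{j,h}\lesssim r_j\lesssim P(A_j)H_j^{2s}.\tag{10}$$

**Step 3: the parameters.** The definitions give $H_j^{-d}\le N_j$ and $h_j^{2\beta}\lesssim\varepsilon_j^2$. In sparse rounds they also give
$$v_j\le(H_j/h_j)^dv_j\lesssim h_j^{2\beta}.\tag{11}$$

If $\beta\ge d/4$, the first summand of $\varepsilon_j$ dominates the second. If $\beta<d/4$, then $3\beta/(2\beta+d)<1/2$. In both cases $\varepsilon_j^2\lesssim\tau_j^{-\chi}\varepsilon^2$, where $\chi=\max\{1/2,\,4\beta/(4\beta+d)\}<1$. Consequently
$$\sum_{j<J}w_j\varepsilon_j^2\lesssim\varepsilon^2,\qquad w_J+J^6/n\lesssim\log^6(en)/n\lesssim\varepsilon^2.\tag{12}$$

**Step 4: five events.** With suitable constants, each of the following statements fails with probability at most $\alpha/8$.

(i) *$P(A_j)\le Cw_j$ for all $j\le J$.*

Lemma 1 and (7) give $\mathbb EP(A_{j+1})\le\frac14\mathbb EP(A_j)+(t+1)2^{-j}$. By induction, $\mathbb EP(A_j)\le4(t+1)2^{-j}$. Apply Markov's inequality and a union bound.

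(ii) *In every round satisfying the bound in (i),*
$$|T_j-\bar T_j|\le C\big(w_j\varepsilon_j^2+(j+1)^2\|\Delta\|/\sqrt n\big).$$

By (8), (11) and the choice of $H_j$, the conditional standard deviation is at most $C(j+1)(2^{-j}\varepsilon_j^2+\|\Delta\|/\sqrt n)$. Apply Chebyshev's inequality and sum over $j$.

(iii) *In every round satisfying the bound in (i), and for every dyadic $h\in[h_j,H_j]$,*
$$(H_j/h)^d|U_{j,h}-\bar U_{j,h}|\le Cw_jh^{2\beta}.$$

Only sparse rounds matter. There, (8) and $v_j\ge n_j^{-1/2}$ bound the conditional standard deviation of $U_{j,h}$ by $C(j+1)2^{-j}v_j$. By (11) and Chebyshev's inequality, the failure probability for $(j,h)$ is at most an arbitrarily small constant times $(j+1)^{-2}(h_j/h)^{4\beta}$. This is summable over $j$ and $h$.

(iv) *$\|\Delta\|^2\le8P(A_J)+(16/\alpha)\sum_je_j$.*

We use Lenglart's stopping argument [20]. Assume $\|\Delta\|>0$ and put $x=\alpha\|\Delta\|^2/16$. Since $e_j$ is determined by earlier rounds, $\sum_jZ_j\mathbb I(e_0+\dots+e_j\le x)$ has expectation at most $x$. Thus the event that both $\sum e_j\le x$ and $\sum Z_j\ge\|\Delta\|^2/2$ has probability at most $\alpha/8$. Outside this event the claim follows from $\|\Delta\|^2\le\sum Z_j+4P(A_J)$.

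(v) *$\sum_je_j\le8\|\Delta\|^2/\alpha$.*

This follows from Markov's inequality, because $\mathbb E\sum e_j=\mathbb E\sum Z_j\le\|\Delta\|^2$.

**Step 5: coverage.** Assume (i)–(v). For $C_2$ large enough, (9), (i) and (iii) give $r_j\le C_1G_j$. Also $e_j\le2\bar T_j+r_j$ by (9). Then (i), (ii), (iv) and (12) yield
$$\|\Delta\|^2\lesssim\Big(\sum_j(2T_j+C_1G_j)\Big)_++\varepsilon^2+J^3\|\Delta\|/\sqrt n.$$
Young's inequality and (12) absorb the last term. Hence $\|\Delta\|\le\hat R$ for $C_3$ large enough.

**Step 6: size.** Let $f_*\in\Sigma(s)$ and put $\vartheta=2\beta(2s+d)/(d(2\beta+d))$. By (9), $2\bar T_j\le3e_j+r_j$. By (10), (i) and (iii),
$$r_j+C_1G_j\lesssim w_j\min_{h_j\le h\le H_j}\big\{h^{-d}H_j^{2s+d}+h^{2\beta}\big\}.$$
In a round that is not sparse, this is at most $Cw_j\varepsilon_j^2$. In a sparse round, take $h=\max\{h_j,[H_j^{(2s+d)/(2\beta+d)}]\}$, which gives $Cw_j(\varepsilon_j^2+N_j^{-\vartheta})$.

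If $s\ge d/4$, then $N_j^{-\vartheta}\le\varepsilon_j^2$. If $s<d/4$, then $\vartheta<1/2$, so $\sum_jw_jN_j^{-\vartheta}\lesssim N^{-\vartheta}$. Combining these bounds with (ii), (v) and (12) gives $\hat R^2\lesssim\|\Delta\|^2+\varepsilon^2+N^{-\vartheta}$. ∎

### C. Proof of Theorem 2

We first construct an adaptive center. Expand $f\in\Sigma(s)$ as in the proof of Lemma 2, from side $1$ down to side $h$. The coefficients at side $u$ are at most $Cu^s$. Round them to multiples of $h^{s+1}/u$ and clip the resulting function to $[-1,1]$. This gives a finite class that approximates $\bigcup_{s'\in[s,\gamma]}\Sigma(s')$ uniformly within $Ch^s$. Its log-cardinality is at most
$$C\sum_{u\ge h}u^{-d}\big(1+\log(u/h)\big)\lesssim h^{-d}.\tag{13}$$

By [1, Theorem 7.1], least squares over a finite class $\mathcal N$ of $[-1,1]$-valued functions, based on $n'$ independent pairs, satisfies
$$\mathbb E\|\hat f-f_*\|^2\le2\min_{f\in\mathcal N}\|f-f_*\|^2+C(1+\log|\mathcal N|)/n'.$$

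Use a quarter of the labels to run least squares with $h=[n^{-1/(2s+d)}]$, for each $s$ in a grid of mesh $1/\log(en)$ starting at $\beta$. Use another quarter to choose among these estimates by least squares. Then $\mathbb E\|\hat f-f_*\|^2\lesssim n^{-2s/(2s+d)}$ on every $\Sigma(s)$.

Apply Theorem 1 at level $\alpha/2$ to the remaining data, and Markov's inequality to the center. In the active case, $n^{-1/4}\le n^{-s/(2s+d)}$ because $s\le d/2$. If $n$ is too small to split, return $\hat R=2$. ∎

### D. Proof of Theorem 3

**Bumps and blocks.** Fix a smooth function with values in $[0,1]$, supported in $(-1,1)^d$ and equal to one at the origin. A *bump* of radius $u$ and height $y$ is a translate of it, dilated by $u$ and multiplied by $y$. Scaling the derivatives shows that there is $c_0>0$ with the following property. For $s'\in\{\beta,s\}$, a sum of bumps on disjoint cubes lies in $\Sigma(s')$ whenever each has $u\le1$ and $|y|\le c_0u^{s'}$.

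For dyadic $h\le H$, divide $[0,1]^d$ into $k=H^{-d}$ *blocks*. In the central cube of side $H/2$ of each block, place $m=(H/h)^d$ *atoms* on a grid of spacing $h/2$. Let $\mu$ be uniform on all atoms. Every design below gives mass $1/k$ to each block, so the block memberships of the inputs carry no information.

Put $\eta=ch^\beta$, with $c$ small. A block is *rough* if its design is uniform and each atom carries a bump of radius $h/4$ and height $\pm\eta$, with independent fair signs. It is *flat* if its design is uniform and the function vanishes on it.

**Reduction.** Let $\Pi_0$ and $\Pi_1$ be priors on pairs $(f,P)$, with $f\in\Sigma(s)$ and $f\in\Sigma(\beta)$ respectively. Suppose that:

- their data laws are within total variation $0.1$;
- under every coupling of the priors, $\int(f_0-f_1)^2\,d(P_0\wedge P_1)\ge\eta^2/8$ with probability at least $0.7$.

Couple the data maximally. With probability at least $1-0.1-0.3-3\alpha>0$, the data coincide, the separation holds, the bound covers under both priors, and $\hat R\le r$. The triangle inequality in $L_2(P_0\wedge P_1)$ then gives $r\ge\eta/6$.

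We treat the terms of $\rho$ in turn.

**Step 1: the estimation term.** Take $P=\mu$ and $H=h\asymp n^{-1/(2s+d)}$. Put bumps of radius $h/4$ and independent heights $\pm ch^s$ at the atoms. Flipping one sign changes the data law by a Kullback–Leibler divergence of at most $Cc^2h^{2s}$ times the expected number of labels at that atom. In either protocol, the average of these divergences over the atoms is at most $Cc^2$.

By Pinsker's inequality, for small $c$ the expected fraction of atoms where $\hat f$ has the wrong sign is at least $0.45$. This fraction is then at most $0.1$ with probability at most $0.55/0.9<0.8$. Since $\|\hat f-f_*\|\le r$ with probability at least $0.8$, we get $r\ge ch^s/\sqrt{10}$.

**Step 2: the second term of (1).** Take $P=\mu$ and $H=h\asymp n^{-2/(4\beta+d)}$. Let all blocks be flat under $\Pi_0$ and rough under $\Pi_1$. With independent sign vectors $\sigma,\sigma'$, the chi-square divergence satisfies
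$$1+\chi^2=\mathbb E\big(1+\eta^2\langle\sigma,\sigma'\rangle/k\big)^n\le\exp\big(n^2\eta^4/(2k)\big)\le\exp(Cc^4).$$
The reduction applies for small $c$.

**Step 3: the term involving both $n$ and $N$.** Fix an integer $K\ge\max\{2,1/\delta\}$. If $k\ge20N^{1+1/K}$, then
$$\mathbb P(\text{some block contains more than }K\text{ inputs})\le N^{K+1}/k^K\le0.05.\tag{14}$$
In the active case take the smallest admissible $k\ge20N^{1+1/K}$, and let $M=n$. In the passive case take the smallest admissible $k\ge20N$, and let $M=n^2/k$.

Put $h_*=(k\sqrt M)^{-1/(2\beta+d)}$. It suffices to prove $r\gtrsim h_*^\beta$. If $h_*>H$, then $h_*^\beta\le n^{-1/4}$ in the active case and $h_*^\beta\le n^{-2\beta/(4\beta+d)}$ in the passive case. Steps 1 and 2 then suffice. Otherwise, round $h_*$ down to a dyadic $h$.

Independently with probability $1/2$, make each block *heavy*. In a heavy block the function vanishes, half of the mass is uniform, and half sits on one uniformly chosen atom. The other blocks are flat under $\Pi_0$ and rough under $\Pi_1$. Every design dominates $\mu/2$. By Chebyshev's inequality, at least a quarter of the blocks are rough with probability at least $0.8$. This gives the separation.

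The inputs have the same law under both priors. Consider a block with inputs $x_1,\dots,x_B$. The likelihood ratio of heavy to uniform is
$$\varphi=\frac1m\sum_{a}\prod_{i=1}^B\frac{1+m\,\mathbb I(x_i=a)}2,$$
where $a$ runs over its atoms. Given the inputs, blocks are independent, and the labels are fair coins under $\Pi_0$. Under $\Pi_1$, the labels in a set $I\subset\{1,\dots,B\}$ have likelihood ratio
$$1+\frac{\psi-1}{1+\varphi},\qquad\psi=\mathbb E_\sigma\prod_{i\in I}(1+\eta\sigma_{x_i}y_i).$$
We have $\psi=1$ unless two inputs in $I$ coincide. If two do, then $|\psi-1|\le2^B\eta^2$ and $\varphi\ge2^{-B}m$. The block therefore contributes a divergence of at most $16^B\eta^4/m^2$.

In the passive case, a given labeled pair shares a block with probability $1/k$. Conditionally on this, $\mathbb E16^B\le16^2e^{15N/k}\le C$. The total divergence is thus at most $CM\eta^4/m^2$.

In the active case, condition on a pool outside the event in (14). Reveal all labels of a block as soon as one is queried. At most $n$ blocks are opened, so the chain rule gives the same bound, with $C$ depending on $K$.

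Finally, $M\eta^4/m^2=c^4Mk^2h^{4\beta+2d}\le c^4$. Pinsker's inequality and the reduction give $r\gtrsim h_*^\beta$.

**Step 4: the last term.** If $s\ge d/4$, this term is dominated by that of Step 3, so assume $s<d/4$. We may reveal all $N$ labels, which covers both protocols. Take the smallest admissible $k\ge20N^{1+1/K}$, and round $H^{(2s+d)/(2\beta+d)}$ down to a dyadic $h$. Then
$$\theta:=\eta^2/(mH^{2s})\le c^2.$$
Constants below may depend on $K$ and $s$, but not on $c$.

*Smooth local models.* Fix a block. For distinct atoms $z_1,\dots,z_l$ with $l\le K$, let $H\delta_i$ be the sup-distance from $z_i$ to the nearest other $z_{i'}$. Put $\delta_1=1$ if $l=1$. Call a function *smooth* if it is a sum of bumps at such atoms, with radii $H\delta_i/4$ and heights
$$|y_i|\le c_0(H\delta_i/4)^s.\tag{15}$$
These bumps are disjoint and lie inside the block. Any choice of one smooth function per block therefore lies in $\Sigma(s)$. Any combination of smooth and rough blocks lies in $\Sigma(\beta)$.

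For a distribution $p$ on the atoms of the block, let $W_{p,f}$ be the law of $K$ independent pairs with design $p$ and regression function $f$. Let $\mathcal W$ be the compact set of these laws, over all $p$ and all smooth $f$. Let $W_{\rm flat}$ and $W_{\rm rough}$ be the laws of $K$ pairs from a flat and a rough block, the latter averaged over the signs. We claim that
$$W_{\rm rough}-W_{\rm flat}\in C\theta\cdot\operatorname{conv}(\mathcal W\cup-\mathcal W).\tag{16}$$

*Proof of (16).* By the separation theorem, it suffices to show that $|\int F\,d(W_{\rm rough}-W_{\rm flat})|\le C\theta$ whenever $|\int F\,dW|\le1$ for all $W\in\mathcal W$. We may take $F$ symmetric in its $K$ pairs.

For a smooth $f$, let $b_f(x)$ be the conditional mean of $F$ given the inputs $x=(x_1,\dots,x_K)$. Let $p_I$ be the empirical distribution of $(x_i)_{i\in I}$. The polarization identity
$$K!\,b_f(x)=\sum_{\emptyset\ne I\subset\{1,\dots,K\}}(-1)^{K-|I|}\,|I|^K\int F\,dW_{p_I,f}$$
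gives $|b_f(x)|\le C$.

Suppose that $x$ has distinct atoms $z_1,\dots,z_l$ with multiplicities $\mu_1,\dots,\mu_l$. The conditional mean of $F$ is a polynomial in the values $y_i=f(z_i)$, of degree at most $\mu_i$ in $y_i$. It is bounded by $C$ on the box (15). By equivalence of norms, its coefficient of $y^\nu$ is at most $C\prod_i(H\delta_i)^{-s\nu_i}$ in absolute value.

Averaging over $y_i=\pm\eta$ and subtracting the value at zero leaves only the multi-indices $\nu\ne0$ with all entries even. Each contributes at most
$$C\prod_i(\theta m\delta_i^{-2s})^{\nu_i/2}.$$
Since $\delta_i\ge h/(2H)$, we have $\delta_i^{-2s}\le Cm$. A factor with $\nu_i\ge2$ is therefore at most $C\theta m^{\mu_i-1}\delta_i^{-2s}$. A factor with $\nu_i=0$ is at most $m^{\mu_i-1}\delta_i^{-2s}$. The total contribution at $x$ is thus at most $C\theta m^{K-l}\prod_i\delta_i^{-2s}$.

Each $x$ has probability $m^{-K}$, and the number of coincidence patterns depends only on $K$. It remains to show that
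$$m^{-l}\sum_{z_1,\dots,z_l\text{ distinct}}\ \prod_i\delta_i^{-2s}\le C.\tag{17}$$
Join each point to its nearest neighbor, breaking ties by a fixed order on pairs. The resulting graph is a forest, and each edge is chosen at most twice. Hence $\prod_i\delta_i^{-2s}$ is at most the sum, over forests on $l$ vertices, of $\prod_{\text{edges}}(|z_i-z_{i'}|_\infty/H)^{-4s}$. Because $4s<d$, every atom $z'$ satisfies
$$m^{-1}\sum_{z\ne z'}(|z-z'|_\infty/H)^{-4s}\le C.$$
Summing out the leaves one at a time proves (17), and hence (16).

*The priors.* For small $c$, (16) gives a finite representation
$$W_{\rm rough}-W_{\rm flat}=\sum_i\pi_iW_i,\qquad W_i\in\mathcal W,\qquad\sum_i|\pi_i|\le0.1.$$
Comparing total masses shows that $\sum_i\pi_i^+=\sum_i\pi_i^-=:\pi\le0.05$. Therefore
$$\frac{W_{\rm flat}+\sum_i\pi_i^+W_i}{1+\pi}=\frac{W_{\rm rough}+\sum_i\pi_i^-W_i}{1+\pi}.$$
Draw the local models of the blocks independently, using the left mixture for $\Pi_0$ and the right mixture for $\Pi_1$. Any block with at most $K$ observations has the same data law under both priors. By (14), the total variation distance is at most $0.05$.

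By Markov's inequality, under any coupling and with probability at least $0.7$, at least two thirds of the blocks are flat under $\Pi_0$ and at least two thirds are rough under $\Pi_1$. The separation is then at least $\eta^2/3$. The reduction gives
$$r\gtrsim h^\beta\gtrsim\big(N^{1+\delta}\big)^{-\frac{\beta(2s+d)}{d(2\beta+d)}}.\qquad∎$$

### E. Proof of Theorem 4

*Upper bound.* Reserve $N'\asymp N$ inputs. Apply Theorem 2 at level $\alpha/2$ to the other data, and put
$$\hat{\mathcal C}=\{f\in\mathcal F:\ \|f-\hat f\|_{N'}^2\le2\hat R^2/\alpha\},$$
where $\|\cdot\|_{N'}$ is the empirical norm on the reserved inputs. Markov's inequality gives honesty.

Let $\mathcal R$ be the worst-case Rademacher complexity of $\mathcal F$ on $N'$ points. Apply [21, Theorem 1] to the squared loss with response $\hat f(X)$. It gives that, with probability at least $1-\alpha/2$, all $f\in\mathcal F$ satisfy
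$$\|f-\hat f\|^2\le2\|f-\hat f\|_{N'}^2+C\big(\mathcal R^2\log^3(eN)+1/N\big).$$
Dudley's entropy bound and (13) give $\mathcal R\lesssim N^{-\min\{\beta/d,\,1/2\}}\log(eN)$. If $\beta>d/2$, the resulting term is absorbed by $\bar\rho(s)$.

The last term of $\rho$ is at most $N^{-\beta/d}$. The term involving both sample sizes is at most $\max\{\bar\rho(s),N^{-\beta/d}\}$, by the comparison of $h_*$ and $H$ in Step 3 of Appendix D, with $N$ in place of $k$. The diameter bound follows.

*Lower bound.* Steps 1 and 2 of Appendix D each use a single fixed design. For a fixed design, any member of a region together with the region's diameter is an error bound. This gives the lower bound $c\bar\rho(s)$.

For the remaining term, take the smallest admissible $k\ge2N$, let $h=H/2$, and mark two atoms in each block. For $\sigma\in\{0,1\}^k$, let $P_\sigma$ put the mass of each block on the marked atom selected by $\sigma$. Let $f_\sigma$ have a bump of radius $h/4$ and height $\eta$ at the other marked atom. The models $(f_\sigma,P_\sigma)$ and $(0,P_\sigma)$ produce the same data law.

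Draw $\sigma$ uniformly and sample from $(0,P_\sigma)$. Obtain $\sigma'$ by redrawing the coordinates of all blocks that contain no input. Then $(\sigma',\text{data})$ has the same law as $(\sigma,\text{data})$. Suppose the region has size at most $r$. With probability at least $1-3\alpha$, it contains both $0$ and $f_{\sigma'}$ and has $L_2(P_\sigma)$-diameter at most $r$.

At least $k/2$ coordinates were redrawn. So with probability at least $1/2$, the vectors $\sigma$ and $\sigma'$ differ in at least $k/4$ coordinates, and then $\int f_{\sigma'}^2\,dP_\sigma\ge\eta^2/4$. The two events intersect, so $r\ge\eta/2\gtrsim N^{-\beta/d}$. ∎
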